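\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\done}{\hfill$\Box$\medskip}
\begin{document}

\title{Compression-based density estimation and on-line prediction for time series observed at arbitrary times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko's method turns a universal code into a density estimator whose logarithmic error per observation vanishes for every stationary ergodic source of finite relative entropy rate. The observations must be consecutive. We replace them by observations at known times $s_1<s_2<\cdots$, which may have density zero, and still measure the error per observation.

We construct one sequential estimator with three properties:
i) for every stationary function of an i.i.d.\ sequence, its mean error vanishes uniformly over all schedules of observation;
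ii) for every stationary source, its mean error vanishes along every locally dense schedule;
iii) in both cases the convergence is almost sure if the schedule satisfies the weak $(1,1)$ maximal inequality.
The relative entropy rate is assumed finite throughout.

Both conditions on the schedule are sharp. Without the maximal inequality, every estimator has almost surely unbounded error on some source from i). Without local density, changing a set of gaps of density zero gives a schedule along which no universal code exists, even for binary sources.
\end{abstract}

\textbf{keywords:} time series, missing data, density estimation, on-line prediction, universal coding, stationary process, maximal inequality.

\section{Introduction}

A stationary source generates a sequence $\ldots,X_{-1},X_0,X_1,\ldots$ of finite-valued or real-valued letters. Its distribution is unknown. We see the letters only at known times $s_1<s_2<\cdots$, which we call the \emph{schedule}. The task is to estimate the joint density $p$ of the observed letters and to predict each of them from the earlier ones.

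For consecutive observations the problem is well understood. Universal codes were applied to prediction in \cite{Ry88}; see \cite{Al} for more general schemes. The main theorem of Ryabko \cite[Theorem 6]{Ry07} (see also \cite{Ry09}) concerns a density $r_U$ obtained by mixing a universal code $U$ over all levels of quantization. It states that
\begin{equation}\label{goal}
\frac1n\log\frac{p(X_1,\ldots,X_n)}{r_U(X_1,\ldots,X_n)}\to0\quad\mbox{almost surely}
\end{equation}
for stationary ergodic sources of finite relative entropy rate. Suzuki \cite{Su} considered sources that need be neither discrete nor continuous. D\k{e}bowski \cite{De} proved (\ref{goal}) for powers of any finite reference measure, and supplied a proof that the quantized entropy rates converge. This is the strongest form of the theorem known to us, and we adopt its setting.

Realizations with gaps are also considered in \cite[Claim 2]{Ry07}, for a finite alphabet and a fixed number of pieces. If $s_n=O(n)$, one can simply integrate the missing letters out of $r_U$. For sparser schedules this bounds the total error by $o(s_n)$, whereas $o(n)$ is needed. Entropy along sparse schedules has been studied as sequence entropy \cite{Ku,KN}, but we know of no corresponding results on universal estimation. Intermittent estimation \cite{MW} is a different problem, since there the whole past is observed.

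We show that the passage from codes to densities works in mean along every schedule, and almost surely under the weak $(1,1)$ maximal inequality (Theorem 4). The case of consecutive observations is (\ref{goal}). We then supply the codes and prove two converses. The resulting main theorem (Theorem 6) says the following. A \emph{B-process} is a stationary function of an i.i.d.\ sequence, and all sources have finite relative entropy rate.

\begin{itemize}
\item For B-processes, one estimator is consistent in mean uniformly over all schedules. No mixing rate or smoothness is assumed.
\item A schedule admits an almost surely consistent estimator for real-valued B-processes if and only if it satisfies the maximal inequality.
\item An estimator consistent in mean for all stationary ergodic sources exists along a schedule, and along all its modifications on a set of gaps of density zero, if and only if the schedule is locally dense.
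\end{itemize}
The same estimator achieves all the positive results, and none of them needs ergodicity.

Section 2 gives the definitions, some inequalities and the basic predictor. Finite alphabets are treated in Section 3 and real-valued series in Section 4. Section 5 works out examples.

\section{Schedules, estimators and predictors}

\subsection{Sources and the error of an estimator}

Let $\Lambda$ be a standard Borel space with a probability measure $\lambda$. The main case is $[0,1]$ with Lebesgue measure. Logarithms are natural. We write $x_F=(x_t)_{t\in F}$ and $x_a^b=(x_a,\ldots,x_b)$.

Let $X_t=X_0\circ T^t$, $t\in\Z$, where $T$ is an invertible measure-preserving map. Denote by $D_n$ the Kullback--Leibler divergence of the law of $X_1^n$ from $\lambda^n$. This sequence is superadditive, so the relative entropy rate is
$$h=\lim_n D_n/n=\sup_n D_n/n .$$
A \emph{source} always means such a process with $h<\infty$. For every finite $F$ it has a density $p(x_F)$ with respect to $\lambda^F$. It is a \emph{B-process} if $T$ can be taken to be the shift of an i.i.d.\ sequence $(Z_t)_{t\in\Z}$. Any stationary process with a finite alphabet $A$ is a source. In that case we call it $Y$ and use probabilities $P(y_F)$ in place of densities.

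Fix increasing finite partitions $\Pi_k$ generating the Borel sets, and let $x^{[k]}$ be the cell containing $x$. Cells of $\lambda$-measure zero are almost surely never visited and are ignored. Put
$$p^k(x_F)=\frac{P(x_F^{[k]})}{\prod_{t\in F}\lambda(x_t^{[k]})},\qquad D_n^k=E\log p^k(X_1^n),\qquad h_k=\lim_n \frac{D_n^k}n .$$
We have $h_k=\sup_nD_n^k/n$ and $D_n^k\uparrow D_n$. Exchanging the suprema, as in \cite{De}, gives $h_k\uparrow h$.

A schedule $S$ is a nonrandom sequence of integers $s_1<s_2<\cdots$. By stationarity we take $s_1=0$. Let $S_n=\{s_1,\ldots,s_n\}$, and call $d_i=s_{i+1}-s_i$ the \emph{gaps}. An \emph{estimator} is a sequence of functions $q_n\ge0$ on $\Lambda^n$ with $\int q_n\,d\lambda^n\le1$. It may depend on $S$. For a finite alphabet it is a sequence of mass functions $Q_n$ of total mass at most 1, such as $2^{-|U(\cdot)|}$ for a uniquely decodable code $U$. The error is
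$$\rho_n(q)=\log\frac{p(X_{S_n})}{q_n(X_{S_n})}.$$
The estimator is \emph{consistent in mean} if $E|\rho_n|/n\to0$, and \emph{a.s.\ consistent} if $\rho_n/n\to0$ almost surely.

\subsection{Two properties of schedules}

The schedule has \emph{property} (W) if there is $C$ such that, for every finitely supported $\varphi:\Z\to[0,\infty)$,
\begin{equation}\tag{W}
\#\Bigl\{u\in\Z:\ \sup_n\frac1n\sum_{i=1}^n\varphi(u+s_i)>1\Bigr\}\le C\|\varphi\|,\qquad \|\varphi\|=\sum_u\varphi(u).
\end{equation}
This is the weak $(1,1)$ maximal inequality. By the Hardy--Littlewood theorem it holds when $s_n=O(n)$. Put $A_nf=n^{-1}\sum_{i\le n}f\circ T^{s_i}$. Property (W) implies
\begin{equation}\label{max}
P\bigl(\sup_nA_nf>a\bigr)\le C\,Ef/a\qquad(f\ge0,\ a>0).
\end{equation}
This is Calder\'on's transference \cite{Ca}: apply (W) to $\varphi(u)=f\circ T^u/a$ on $0\le u\le J+s_N$, take expectations, and let $J\to\infty$ and then $N\to\infty$.

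The second property describes the schedule near a typical observation. On the compact space $\{1,2,\ldots,\infty\}^{\mathbb N}$, with coordinates $\tau_1,\tau_2,\ldots$, let $\gamma_n$ be the law of $(d_i,d_{i+1},\ldots)$ for $i$ uniform in $\{1,\ldots,n\}$. A \emph{local limit} of $S$ is a weak subsequential limit $\gamma$ of the $\gamma_n$. The events $\{\tau_1+\cdots+\tau_m\ge L\}$, $L<\infty$, are both open and closed, so their probabilities converge along the subsequence. Each local limit is stationary, and hence
$$\bar\tau=\lim_m(\tau_1+\cdots+\tau_m)/m\in[1,\infty]$$
exists $\gamma$-a.s. We call $S$ \emph{locally dense} if $\bar\tau<\infty$ a.s.\ under every local limit. A sufficient condition is
\begin{equation}\label{KN}
\sup_L\ \limsup_n\frac1n\sum_{i\le n}\min(d_i,L)<\infty ,
\end{equation}
since it bounds the mean of $\tau_1$. The quantity (\ref{KN}) occurs in the theory of sequence entropy \cite{KN}.

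Two schedules are \emph{equivalent} if $\{i:d_i\ne d_i'\}$ has density zero. Equivalent schedules have the same local limits. The gaps are \emph{tight} if the upper density of $\{i:d_i>L\}$ tends to 0 as $L\to\infty$. If they are not tight, some local limit has $\gamma(\tau_1=\infty)>0$, and $S$ is not locally dense.

\subsection{Comparison of likelihoods}

Write $V\preceq V'$ if $Ee^{V-V'}\le1$. Then $E(V-V')\le0$ and $P(V-V'>a)\le e^{-a}$, so $E(V-V')^+\le1$. If $V_n\preceq V_n'$ for all $n$, then a.s.\ $V_n\le V_n'+2\log n$ for all large $n$. The next facts are standard; compare \cite{Ba,De}.

\medskip
\textbf{Claim 1.} \emph{a) $0\preceq\rho_n(q)$ for every estimator.}

\emph{b) Let $q\ge0$ have integral at most 1 on $\Lambda^F$, with $q(X_F)>0$ a.s. Let $\zeta$ be a finite-valued function of $x_F$, and let $P(\zeta),Q(\zeta)$ be the $p$-mass and the $q$-mass of its observed value. Then}
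$$\log\frac{P(\zeta)}{Q(\zeta)}\preceq\log\frac{p(X_F)}{q(X_F)} .$$

\emph{c) Let $\mathcal G_t$, $t\in F$, be increasing $\sigma$-fields, with $X_u$ being $\mathcal G_t$-measurable for $u<t$ in $F$. Let $\phi_t$ be the conditional density of $X_t$ given $\mathcal G_t$ with respect to a $\mathcal G_t$-measurable measure. Let $\psi_t$ be any $\mathcal G_t$-measurable probability density with respect to that measure. Then $\sum_{t\in F}\log\psi_t(X_t)\preceq\sum_{t\in F}\log\phi_t(X_t)$.}

\emph{d) If the divergence of $\mu$ from $\nu$ is at most $\delta$, then $\int\log^+(d\mu/d\nu)\,d\mu\le\delta+\sqrt\delta$.}

\medskip
\textbf{Proof.} In a) the relevant expectation is at most $\int q_n\,d\lambda^n$. In b) it is at most $\sum_{z:Q(z)>0}\frac{P(z)}{Q(z)}\int_{\zeta=z}q\,d\lambda^F\le1$. In c) each factor $\psi_t(X_t)/\phi_t(X_t)$ has conditional mean at most 1 given $\mathcal G_t$. For d) let $\phi=d\mu/d\nu$. The negative part of $\log\phi$ has $\mu$-integral at most $\int(1-\phi)^+d\nu$, which is at most $\sqrt\delta$ by Pinsker's inequality. \done

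\textbf{Claim 2.} \emph{Suppose that for every $\eps>0$ there are $f\ge0$ with $Ef\le\eps$ and random variables $\eta_n$ such that, for all large $n$,}
$$\rho_n(q)\le nA_nf+\eps n+\eta_n .$$
\emph{If always $E\eta_n^+/n\to0$, then $q$ is consistent in mean. If always $\eta_n^+/n\to0$ a.s., and {\rm(W)} holds, then $q$ is a.s.\ consistent.}

\medskip
\textbf{Proof.} Claim 1a takes care of the negative part of $\rho_n$. In the first case $\limsup E\rho_n^+/n\le2\eps$. In the second, (\ref{max}) gives $P(\limsup\rho_n/n>\eps+\sqrt\eps)\le C\sqrt\eps$. Let $\eps\to0$. \done

Both conditions on $\eta_n$ hold if it is the sum of a nonrandom $O(\log n)$ term and a bounded number of terms that are $\preceq0$.

\subsection{The Laplace measure for a sample with gaps}

Let $A$ be finite and $m\ge1$. Split the indices $1,2,\ldots$ into \emph{blocks} of $m$ consecutive indices. In a block with first index $a$, define the \emph{reduced times} by
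$$u_a=0,\qquad u_{i+1}=u_i+\min(d_i,m^2).$$
The \emph{context} of an index $i$ in this block is $(u_a,\ldots,u_i;\,y_a,\ldots,y_{i-1})$. Suppose that $N$ earlier indices had this context, and that $N_y$ of them carried the letter $y$. Put
$$L_m(y\mid y_1^{i-1})=\frac{N_y+1}{N+|A|}.$$
The product of these predictions is a probability measure $L_m$. Following the mixture over orders in \cite{Ry88}, define
\begin{equation}\label{R}
R_A=\sum_{m\ge1}\omega_mL_m,\qquad\omega_m=\frac1{m(m+1)} .
\end{equation}
The value $R_A(y_1^n)$ uses only the times $s_1,\ldots,s_n$.

\medskip
\textbf{Claim 3.} \emph{There is $c=c(m,|A|)$ such that, for every schedule, every $y_1^n$ and every law $\nu$ of a sequence $w_0,w_1,\ldots$ of letters,}
$$R_A(y_1^n)\ge(n+1)^{-c}\prod_{\rm blocks}\nu\bigl(w_{u_i}=y_i\mbox{ for all $i\le n$ in the block}\bigr).$$

\textbf{Proof.} We may assume that the product is positive. Expand it by the chain rule. The factor of index $i$ is $\pi(y_i)$, where the distribution $\pi$ depends only on the context. If a context occurs $N$ times, with letter counts $N_y$, its contribution to $L_m$ is
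$$\binom{N+|A|-1}{|A|-1}^{-1}\frac{\prod_yN_y!}{N!}\ \ge\ (n+1)^{-|A|}\prod_y\pi(y)^{N_y},$$
because a multinomial probability is at most 1. The number of contexts is bounded in terms of $m$ and $|A|$, and $R_A\ge\omega_mL_m$. \done

\section{Finite-alphabet processes}

\subsection{B-processes and arbitrary schedules}

\textbf{Theorem 1.} \emph{Let $Y$ be a B-process with alphabet $A$, driven by $(Z_t)$. For every schedule and all integers $M\ge0$, $m>2M$, $n\ge1$,}
\begin{equation}\label{Bbound}
E\rho_n(R_A)\le nH(Y_0\mid Z_{-M}^M)+2M\lceil n/m\rceil\log|A|+c\log(n+1),
\end{equation}
\emph{where $H$ is Shannon entropy and $c=c(m,|A|)$. Consequently $\sup_SE|\rho_n(R_A)|/n\to0$. Under {\rm(W)}, $R_A$ is a.s.\ consistent.}

\medskip
\textbf{Proof.} Put $g_t(y)=P(Y_t=y\mid Z_{t-M}^{t+M})$ and $f=-\log g_0(Y_0)$. Then $f\ge0$, and $Ef=H(Y_0\mid Z_{-M}^M)\to0$ as $M\to\infty$ by martingale convergence. The formula
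$$\mu(y_F)=E\prod_{t\in F}g_t(y_t)$$
defines a stationary law. Under $\mu$, sets of times at mutual distances greater than $2M$ carry independent letters. Also $\mu(Y_F)>0$ a.s., and
$$E\Bigl[\frac{P(Y_F)}{\mu(Y_F)}\prod_{t\in F}g_t(Y_t)\Bigr]\le\sum_{y_F:\,P(y_F)>0}\frac{P(y_F)}{\mu(y_F)}\,E\prod_{t\in F}g_t(y_t)=1 .$$
Hence $\log(P(Y_{S_n})/\mu(Y_{S_n}))\preceq nA_nf$.

We now compare $\mu$ with $R_A$. Under $\nu$, let $w_0,\ldots,w_{2M-1}$ be independent and uniform, and let the other letters be independent of them with law $\mu$. Let $F_b$ consist of those times of $S_n$ in block $b$ that are at least $2M$ later than the first time of the block. This omits at most $2M$ times per block. Shortening a gap to $m^2>2M$ does not change the $\mu$-law of the observed letters. So the product in Claim 3 is at least $|A|^{-2M\lceil n/m\rceil}\prod_b\mu(y_{F_b})$. Different $F_b$ are more than $2M$ apart, and therefore $\prod_b\mu(y_{F_b})=\mu(y_{\cup F_b})\ge\mu(y_{S_n})$. Thus
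\begin{equation}\label{Bpath}
\rho_n(R_A)\preceq nA_nf+2M\lceil n/m\rceil\log|A|+c\log(n+1).
\end{equation}
This gives (\ref{Bbound}). For the other assertions choose $M$ and then $m$ large, and use Claims 1a and 2. \done

\subsection{Stationary processes and locally dense schedules}

\textbf{Theorem 2.} \emph{If $S$ is locally dense, then $R_A$ is consistent in mean for every stationary process $Y$ with alphabet $A$. If {\rm(W)} also holds, it is a.s.\ consistent.}

\medskip
\textbf{Proof.} Let
$$g_\ell=\log^+\frac{P(Y_0\mid Y_{-\infty}^{-1})}{P(Y_0\mid Y_{-\ell}^{-1})}.$$
Since $H(Y_0\mid Y_{-\ell}^{-1})\to H(Y_0\mid Y_{-\infty}^{-1})$, Claim 1d gives $Eg_\ell\to0$. Fix $\eps>0$. For each integer $K\ge1$ choose $\ell_K$ and then $m_K\ge K$ so that
$$(2K+1)Eg_{\ell_K}\le\eps2^{-K},\qquad \ell_K\log|A|+\log2\le\eps m_K .$$
Put $f_K=m_K^{-1}\sum_{|u|\le Km_K}g_{\ell_K}\circ T^u$ and $f=\sum_Kf_K$. Then $Ef\le\eps$.

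Let $\beta_n(K)=\gamma_n(\tau_1+\cdots+\tau_{2m_K}>Km_K)$. There is $K_0$ such that $\min_{K\le K_0}\beta_n(K)<\eps$ for all large $n$. Otherwise there would be $n_j\to\infty$ with $\beta_{n_j}(K)\ge\eps$ for all $K\le j$. A local limit along this sequence would give probability at least $\eps$ to $\sup_m(\tau_1+\cdots+\tau_m)/m>K/2$ for every $K$, contrary to local density.

Given a large $n$, take $K\le K_0$ with $\beta_n(K)<\eps$, and write $m=m_K$, $\ell=\ell_K$. Call a block \emph{good} if all its indices are at most $n$ and its first and last times differ by at most $Km$. If a complete block other than the first is not good, every index $i$ of the preceding block has $s_{i+2m}-s_i>Km$. So the set $F$ of times in good blocks satisfies
$$n-|F|\le\eps n+2m .$$
Let $G\supset F$ be the union of the disjoint integer intervals spanned by the good blocks.

Let $\nu_\ell$ be the Markov law with $\ell$ independent uniform initial letters and transition probabilities $P(Y_0=\cdot\mid Y_{-\ell}^{-1})$, chosen arbitrarily on null contexts. Let $\mu$ be the law on $A^G$ that starts an independent copy of $\nu_\ell$ on each of the intervals. Apply Claim 3 to the equal mixture of $\nu_\ell$ and the uniform i.i.d.\ law. No gap in a good block is shortened, as $Km\le m^2$. Therefore
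$$R_A(Y_{S_n})\ge(n+1)^{-c}\,2^{-\lceil n/m\rceil}\,|A|^{-(n-|F|)}\,\mu(Y_F).$$
Further, $P(Y_{S_n})\le P(Y_F)$, and Claims 1b and 1c give
\begin{align*}
\log\frac{P(Y_F)}{\mu(Y_F)}\preceq\log\frac{P(Y_G)}{\mu(Y_G)}
&\preceq\sum_{t\in G}\log P(Y_t\mid Y_{-\infty}^{t-1})-\log\mu(Y_G)\\
&\le\frac nm\,\ell\log|A|+\sum_{t\in G}g_\ell\circ T^t .
\end{align*}
Each of the $m$ times of a good block is within $Km$ of every point of its interval. Hence the last sum is at most $\sum_{t\in F}f_K\circ T^t\le nA_nf$. Altogether,
$$\rho_n(R_A)\le nA_nf+\eps n(1+\log|A|)+O(\log n)+\xi_n+\xi_n',\qquad\xi_n,\xi_n'\preceq0,$$
where the constant in $O(\log n)$ is uniform in $K\le K_0$. Now apply Claim 2. \done

\subsection{Schedules with no universal code}

\textbf{Theorem 3.} \emph{If $S$ is not locally dense, there is an equivalent schedule $S'$ with the following property. For every binary estimator $Q$ along $S'$ there are a stationary ergodic binary process and nonrandom $n_j\to\infty$ such that}
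$$\liminf_j\rho_{n_j}(Q)/n_j>0\quad\mbox{a.s.}$$
\emph{If the gaps of $S$ are not tight, one can take $S'=S$.}

\medskip
The source is built by repeated concatenation, in the manner of cutting and stacking \cite{Sh}. Each level must show few patterns on its own sample, yet look random on all later samples. For this we use small spaces of almost $k$-wise independent variables, a notion taken from \cite{NN}.

\medskip
\textbf{Proof.} \emph{Step 1: the schedule.} We find $S'$, a local limit $\gamma$ of it, an event $\Omega$ with $\gamma(\Omega)=2\beta>0$, and positive integers $k(n)=o(n)$ such that
\begin{equation}\label{sparse}
\tau_1+\cdots+\tau_{k(n)}\ge2s_n'\quad\mbox{on $\Omega$, for all $n$.}
\end{equation}
In addition, either (a) $k(n)\equiv1$, or (b) $s_n'\le n^2$ for all $n$.

If the gaps are not tight, take $S'=S$, $k(n)=1$ and $\Omega=\{\tau_1=\infty\}$, with a suitable $\gamma$. This is case (a).

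Otherwise take $\gamma$ with $\gamma(\bar\tau=\infty)>0$. By Egorov's theorem there are an event $\Omega$ of positive measure and a nondecreasing function $\psi(k)\to\infty$, with $1\le\psi(k)\le k$, such that $\tau_1+\cdots+\tau_k\ge k\psi(k)$ on $\Omega$ for all $k$. Put
$$G_n=\bigl\lfloor\psi(\lceil\sqrt n\rceil)^{1/2}\bigr\rfloor,\qquad d_i'=\min(d_i,G_i),\qquad k(n)=\lceil2n/G_n\rceil .$$
Since $G_n\uparrow\infty$ and the gaps are tight, $S'$ is equivalent to $S$. Since $G_n\le\sqrt n$, we have $s_n'\le nG_n\le n^2$ and $k(n)\ge\lceil\sqrt n\rceil$. Thus $k(n)\psi(k(n))\ge2nG_n\ge2s_n'$. This is case (b).

From now on we drop the primes. Replacing $Q_n$ by $(Q_n+2^{-n})/2$, we may assume $Q_n>0$.

\emph{Step 2: what is to be constructed.} Start with $V_0=\Z/2\Z$, $\ell_0=1$ and the one-letter words $W_0(v)=v$. At level $j\ge1$ we choose a sample size $n_j$, larger than the earlier ones, and a set $B_j\subset S_{n_j}$. We also choose a finite cyclic group $V_j$ of labels and binary words $W_j(v)$, $v\in V_j$, of a common length $\ell_j\le2s_{n_j}$. Let $\Sigma_j$ be the set of all shifts of two-sided concatenations of these words. With $k_j=k(n_j)$ and $1+\eps_j=2^{2^{-j-1}}$, we require the following.
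\begin{itemize}
\item[(I)] $W_j(v)$ is a concatenation of words of level $j-1$. If $v$ is uniform, then any $k'\le k_j$ of their labels take any given values with probability at most $(1+\eps_j)|V_{j-1}|^{-k'}$.
\item[(II)] $|B_j|\ge\beta n_j$. The sequences of $\Sigma_j$ show at most $2^{|B_j|/8}$ patterns on $B_j$, and each such pattern has marginal $Q_{n_j}$-mass at most $2^{-|B_j|/4}$.
\end{itemize}
This suffices. The sets $\Sigma_j$ are nonempty, compact, shift-invariant and decreasing, so their intersection carries an ergodic measure $P$. By (II) and the Borel--Cantelli lemma, a.s.\ $P(Y_{B_j})\ge n_j^{-2}2^{-|B_j|/8}$ for large $j$. Claim 1b then gives, a.s.\ for large $j$,
$$\rho_{n_j}(Q)\ge\tfrac18\beta n_j\log2-4\log n_j .$$

Suppose that the levels below $j$ are fixed. We take $n=n_j$ large in the subsequence defining $\gamma$. All asymptotics in Steps 3--5 refer to this choice.

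\emph{Step 3: the set $B_j$.} Put
$$B=B_j=\{s_l:\ l\le n,\ \ s_{l+k_i}-s_l\ge\ell_i\mbox{ for all }1\le i<j\}.$$
The condition defines an open and closed set of gap sequences, which contains $\Omega$ by (\ref{sparse}). So $|B|\ge\beta n$ for large $n$. An interval of $\ell_i$ integers contains at most $k_i$ points of $B$, as one sees by applying the condition to the first of them.

Concatenate words of level $j-1$ with independent uniform labels, at any fixed shift. We assert that
\begin{equation}\label{flat}
\mbox{each pattern on $B$ has probability at most }2^{-|B|/2}.
\end{equation}
Indeed, consider such a concatenation at a level $i$, $1\le i<j$. At most $|B|$ words meet $B$, and in each of them at most $k_i$ labels of level $i-1$ matter. By (I), the probability of a pattern is at most $(1+\eps_i)^{|B|}$ times its probability for independent uniform labels of level $i-1$. At level 0 the probability is $2^{-|B|}$, and $\prod_{i\ge1}(1+\eps_i)=\sqrt2$. This proves (\ref{flat}).

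\emph{Step 4: the words.} Write $\ell=\ell_{j-1}$, $N=|V_{j-1}|$ and $k=k(n)$. Put $J=\lceil s_n/\ell\rceil+1$ and $\ell_j=J\ell$. Then $s_n<\ell_j\le2s_n$ for large $n$.

We first choose $\Phi:V_j\times\{0,\ldots,J-1\}\to V_{j-1}$ so that the labels $\Phi(v,b)$ satisfy (I). In case (a), all the groups are $\Z/2\Z$ and $\Phi(v,b)=v$. In case (b), let
$$|V_j|=\bigl\lceil3\eps_j^{-2}N^k(1+k\log(JN))\bigr\rceil=e^{o(n)},$$
and draw the values of $\Phi$ independently and uniformly. There are at most $(JN)^k$ choices of places and values in (I). By Chernoff's bound, each violates (I) with probability at most $\exp(-\eps_j^2|V_j|N^{-k}/3)<(JN)^{-k}$. So a suitable $\Phi$ exists.

Let $\mathcal D$ consist of the nonzero numbers of the form $e$ or $e-J$, where $e$ is the floor or the ceiling of $(t-t')/\ell$ for some $t>t'$ in $B$. Then $|\mathcal D|\le2n^2$. Put $K=5n^2$. For each $d\in\mathcal D$, the set of $\alpha\in[0,1]$ for which $d\alpha$ is within $1/K$ of an integer has measure $2/K$. Choose $\alpha$ outside all these sets, and let $\kappa(b)=\lfloor K\{b\alpha\}\rfloor$, where braces denote the fractional part. Then $\kappa(b)\ne\kappa(b')$ whenever $b-b'\in\mathcal D$.

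Given a map $\Theta:\{0,\ldots,K-1\}\to V_{j-1}$, let $W_j(v)$ be the concatenation of
$$W_{j-1}\bigl(\Phi(v,b)+\Theta(\kappa(b))\bigr),\qquad b=0,\ldots,J-1 .$$
Property (I) holds for every $\Theta$.

\emph{Step 5: the choice of $\Theta$.} On $[0,s_n]$, a sequence of $\Sigma_j$ is some $W_j(v)W_j(v')$ read from a position $u$, $0\le u<\ell_j$. For $t\in B$ put $b_t=\lfloor(t+u)/\ell\rfloor$ and $\bar b_t=b_t\bmod J$. Put $v_t=v$ if $b_t<J$, and $v_t=v'$ otherwise. The pattern on $B$ is determined by $\Theta$ and the \emph{type}
$$\Bigl(u\bmod\ell,\ \ (\kappa(\bar b_t))_{t\in B},\ \ (\Phi(v_t,\bar b_t))_{t\in B}\Bigr).$$

There are $e^{o(n)}$ types. In case (b) their number is at most $\ell_j|V_j|^2\le2n^2|V_j|^2$. In case (a), fix $u\bmod\ell$, $v$, $v'$ and the number of $t\in B$ with $b_t<J$. This can be done in at most $4\ell(n+1)$ ways, and it fixes all $v_t$ and all $\bar b_t-\lfloor u/\ell\rfloor$. The vector $(\kappa(\bar b_t))$ is then a function of the point $\lfloor u/\ell\rfloor\alpha$ of the circle. This function is constant on each of at most $Kn$ half-open arcs. So the number of types is polynomial in $n$. In both cases the bound on the number of patterns in (II) follows.

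Now draw the values of $\Theta$ independently and uniformly, and fix a type. If $t>t'$ and $b_t\ne b_{t'}$, then $0<b_t-b_{t'}<J$, so $\bar b_t-\bar b_{t'}\in\mathcal D$. Hence the distinct words of level $j-1$ meeting $B$ have independent uniform labels, and (\ref{flat}) applies. At most $2^{|B|/4}$ patterns have $Q_n$-mass greater than $2^{-|B|/4}$. The probability that some type produces one of them is at most $e^{o(n)}2^{-|B|/4}$, which is less than 1 for large $n$. So some $\Theta$ satisfies (II). \done

\section{Real-valued time series}

\subsection{From codes to densities}

Let $Q^k$ be an estimator for the alphabet $\Pi_k$, $k\ge1$. Ryabko's mixture \cite{Ry07} is
\begin{equation}\label{mix}
r_Q(x_1^n)=\sum_{k\ge1}\omega_k\,\frac{Q_n^k(x_1^{[k]},\ldots,x_n^{[k]})}{\prod_{i\le n}\lambda(x_i^{[k]})} .
\end{equation}
Below, $\rho_n(Q^k)$ is the error for the quantized source $X^{[k]}$.

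The proofs of (\ref{goal}) in \cite{Ry07,De} rest on Barron's ergodic theorem for densities \cite{Ba}. Along a general schedule $n^{-1}\log p(X_{S_n})$ need not converge, so we bound the loss from quantization directly. The device is to condition on the entire quantized sequence, including its future.

\medskip
\textbf{Theorem 4.} \emph{For every source, every schedule and all $k,n$,}
\begin{equation}\label{transfer}
E\rho_n(r_Q)\le n(h-h_k)+E\rho_n(Q^k)+\log(1/\omega_k).
\end{equation}
\emph{i) If each $Q^k$ is consistent in mean for $X^{[k]}$, then $r_Q$ is consistent in mean for $X$.}

\noindent\emph{ii) If {\rm(W)} holds and each $Q^k$ is a.s.\ consistent for $X^{[k]}$, then $r_Q$ is a.s.\ consistent for $X$.}

\medskip
\textbf{Proof.} Fix $k$, put $Y_t=X_t^{[k]}$, and let $\lambda_y$ be $\lambda$ conditioned on the cell $y$. The ratio $p(x_F)/p^k(x_F)$ is the conditional density of $X_F$ given $Y_F$ with respect to $\prod_{t\in F}\lambda_{Y_t}$.

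For a $\sigma$-field $\mathcal G\supset\sigma(Y_0)$, let $\Delta(\mathcal G)$ be the mean divergence of $P(X_0\in\cdot\mid\mathcal G)$ from $\lambda_{Y_0}$. Equivalently, it is the divergence of the law of $(\omega,X_0(\omega))$ from $P(d\omega)\lambda_{Y_0(\omega)}(dx)$, both restricted to the product of $\mathcal G$ and the Borel field. So $\Delta$ is nonnegative, increasing, and continuous along increasing sequences of $\sigma$-fields \cite{Gr}. By the chain rule and stationarity, for $n>2m$,
$$D_n-D_n^k=\sum_{t=1}^n\Delta\bigl(\sigma(X_{1-t}^{-1},Y_{1-t}^{n-t})\bigr)\ge(n-2m)\,\Delta\bigl(\sigma(X_{-m}^{-1},Y_{-m}^m)\bigr).$$
Divide by $n$, and let $n\to\infty$ and then $m\to\infty$. With $\mathcal G_t=\sigma(X_{-\infty}^{t-1},Y_{-\infty}^\infty)$ we obtain
$$\Delta(\mathcal G_0)\le h-h_k .$$
In particular, $X_0$ has a conditional density $\phi$ given $\mathcal G_0$ with respect to $\lambda_{Y_0}$. Put $g_k=\log\phi(X_0)$. Then $Eg_k\le h-h_k$, and $Eg_k^+\to0$ as $k\to\infty$ by Claim 1d.

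Factor $p(X_{S_n})/p^k(X_{S_n})$ into the conditional densities of $X_{s_i}$ given $X_{S_{i-1}}$ and $Y_{S_n}$. The $i$th of them is a $\mathcal G_{s_i}$-measurable density with respect to $\lambda_{Y_{s_i}}$. By Claim 1c,
$$\xi_n:=\log\frac{p(X_{S_n})}{p^k(X_{S_n})}-nA_ng_k\preceq0 .$$
Keeping only the $k$th term of (\ref{mix}), we get
$$\rho_n(r_Q)\le nA_ng_k+\xi_n+\rho_n(Q^k)+\log(1/\omega_k).$$
Taking expectations gives (\ref{transfer}). Claim 2 with $f=g_k^+$ gives i) and ii). \done

\emph{Comment 1.} Take consecutive observations, an ergodic source and $Q^k=2^{-|U|}$ for a universal code $U$. The hypothesis of ii) holds by the Shannon--McMillan--Breiman theorem, and the conclusion is (\ref{goal}).

\subsection{Necessity of the maximal inequality}

\textbf{Theorem 5.} \emph{Let $\lambda$ be Lebesgue measure on $[0,1]$, and suppose that $S$ does not satisfy {\rm(W)}. Then for every estimator $q$ there is a B-process with $h<\infty$ such that}
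$$\limsup_n\rho_n(q)/n=\infty\quad\mbox{a.s.}$$

The proof combines random translates, as in Stein's maximal principle \cite{St}, with a randomly chosen support that cannot be learned in time, as in \cite{GPM}.

\medskip
\textbf{Proof.} \emph{Step 1: functions with large averages.} For each $j\ge1$ there are a finitely supported $\varphi_j:\Z\to\{0,1,\ldots\}$, a nonempty finite set $\Gamma_j\subset\Z$ and an integer $N_j$ with the following properties. First, $\|\varphi_j\|\le2^{-j}|\Gamma_j|$. Second, for every $u\in\Gamma_j$,
\begin{equation}\label{large}
\sum_{i\le n}\varphi_j(u+s_i)\ge jn\quad\mbox{for some }n\in[j,N_j].
\end{equation}
To see this, take $\varphi$ violating (W) with $C=j+2^j(j+1)$. The $n$th average of $\varphi$ exceeds 1 for at most $\|\varphi\|$ values of $u$, and for none if $n\ge\|\varphi\|$. Let $\Gamma_j$ be the set of $u$ for which it exceeds 1 for some $n\ge j$. Then $\Gamma_j$ is finite and $|\Gamma_j|\ge2^j(j+1)\|\varphi\|$. The function $\varphi_j=\lfloor(j+1)\varphi\rfloor$ has both properties. We take the $N_j$ increasing, with $N_0=1$.

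\emph{Step 2: the labels.} Let $Z_u^j$, $u\in\Z$, $j\ge1$, be independent $0$--$1$ variables with means $1/|\Gamma_j|$. Put
$$a_t^j=\sum_uZ_u^j\,\varphi_j(t-u),\qquad a_t=(a_t^j)_{j\ge1},\qquad|a_t|=\sum_ja_t^j .$$
Then $Ea_t^j\le2^{-j}$, so a.s.\ the label $a_t$ has finitely many nonzero coordinates. The \emph{level} $j(a)$ of a label is the largest index of a nonzero coordinate, or 0 if there is none. A nonnegative integer variable of mean at most $x$ has entropy at most $\log(1+x)+x\log(1+1/x)$. Hence $H(a_0)\le\sum_jH(a_0^j)<\infty$.

The events that $Z_{-u}^j=1$ for some $u\in\Gamma_j$ are independent for different $j$, and each has probability at least $1-1/e$. By (\ref{large}), a.s.\ for infinitely many $j$,
\begin{equation}\label{often}
\sum_{t\in S_n}a_t^j\ge jn\quad\mbox{for some }n\in[j,N_j].
\end{equation}

\emph{Step 3: the sources.} Partition $[0,1]$, up to a null set, into intervals $I_a$ of lengths $P(a_0=a)>0$. Split $I_a$ into $2^{j(a)}N_{j(a)}^2$ equal \emph{boxes}, and each box into $2^{|a|}$ equal \emph{pieces}. A parameter $\theta$ selects one piece in every box. Given all the labels, let the $X_t$ be independent, with $X_t$ uniform on the union of the selected pieces of $I_{a_t}$. For each $\theta$ this is a B-process. Its labels can be read from its letters, so a.s.
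$$p_\theta(X_F)=P(a_F)\prod_{t\in F}\frac{2^{|a_t|}}{\lambda(I_{a_t})} .$$
Consequently $h\le H(a_0)+E|a_0|\log2<\infty$.

Let $p_{\theta,j}$ be the density of the modified process in which $X_t$ is uniform on all of $I_{a_t}$ whenever $j(a_t)\ge j$. It depends only on $\theta_{<j}$, the selections at levels below $j$. On samples of the original process,
\begin{equation}\label{gain}
\log\frac{p_\theta(X_F)}{p_{\theta,j}(X_F)}=\log2\sum_{t\in F:\,j(a_t)\ge j}|a_t|\ \ge\ \log2\sum_{t\in F}a_t^j .
\end{equation}

\emph{Step 4: no estimator finds the pieces.} Make the selections of $\theta$ independently and uniformly. Generate the first $N_j$ observations by drawing their labels, then their boxes, and then their positions in the boxes. The probability that two observations of level at least $j$ share a box is at most $N_j^2/(2^jN_j^2)=2^{-j}$. Outside this event, condition on the labels, the boxes and $\theta_{<j}$, and average over the rest of $\theta$. The observations of level at least $j$ are then uniform in their boxes, independently of each other and of the remaining observations, exactly as in the modified process. So the laws of $(\theta_{<j},X_{S_{N_j}})$ for the two processes differ by at most $2^{-j}$ on any event.

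Consider the event that $q_n(X_{S_n})>e^np_{\theta,j}(X_{S_n})$ for some $n\in[j,N_j]$. For the modified process its probability is at most $\sum_{n\ge j}e^{-n}$, by Claim 1a. For the original process it is larger by at most $2^{-j}$. So a.s.\ only finitely many of these events occur. With (\ref{often}) and (\ref{gain}), this shows that a.s., for infinitely many $j$, some $n\ge j$ has
$$\rho_n(q)\ge(j\log2-1)\,n .$$
By Fubini's theorem the same holds a.s.\ for some fixed $\theta$. \done

\subsection{The main theorem and prediction}

Let $r$ be the mixture (\ref{mix}) with $Q^k=R_{\Pi_k}$ from (\ref{R}). It is a compatible family of probability densities, and it needs no knowledge of future observation times.

\medskip
\textbf{Theorem 6.} \emph{Consider stationary sources with $h<\infty$.}

\emph{i) For every B-process,}
$$\lim_{n\to\infty}\ \sup_S\ \frac1n\,E\Bigl|\log\frac{p(X_{s_1},\ldots,X_{s_n})}{r(X_{s_1},\ldots,X_{s_n})}\Bigr|=0 .$$

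\emph{ii) Along every locally dense schedule, $r$ is consistent in mean for every source.}

\emph{iii) Under {\rm(W)}, $r$ is a.s.\ consistent for every B-process. If the schedule is also locally dense, $r$ is a.s.\ consistent for every source.}

\noindent\emph{For Lebesgue measure on $[0,1]$ the following converses hold.}

\emph{iv) If some estimator is a.s.\ consistent along $S$ for all B-processes, then $S$ satisfies {\rm(W)}.}

\emph{v) If every schedule equivalent to $S$ admits an estimator consistent in mean, or merely in probability, for all ergodic sources, then $S$ is locally dense. If the gaps of $S$ are not tight, $S$ itself admits no such estimator.}

\medskip
\textbf{Proof.} Quantizations of a B-process are B-processes. By (\ref{transfer}), Theorem 1 and Claim 1a, the upper limit in i) is at most $h-h_k$ for every $k$, and hence is 0. Statements ii) and iii) follow from Theorems 1, 2 and 4. Statement iv) is Theorem 5.

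For v), take $S'$ from Theorem 3 and any estimator $q$ along it. Replacing $q_n$ by $(q_n+1)/2$, assume $q_n>0$. Let $Q_n$ be the mass function that $q_n$ induces on the first binary digits of the observations. Take the process $Y$ given by Theorem 3 for $Q$. Put $X_t=(Y_t+U_t)/2$, where the $U_t$ are i.i.d.\ uniform on $[0,1]$ and independent of $Y$. This source is ergodic and has $h\le\log2$. By Claim 1b, $\rho_n(Q)\preceq\rho_n(q)$. So $\liminf_j\rho_{n_j}(q)/n_j>0$ a.s. \done

Local density is preserved by equivalence, so ii) and v) give the last characterization stated in the Introduction. For prediction, put
$$e_i=\int\bigl|p(x\mid X_{S_{i-1}})-r(x\mid X_{S_{i-1}})\bigr|\,\lambda(dx),$$
where both conditional densities refer to the letter at time $s_i$.

\medskip
\textbf{Corollary 1.} \emph{In each of the cases i)--iii), $n^{-1}\sum_{i\le n}e_i^2\to0$ in the corresponding sense: in mean uniformly over $S$, in mean, or almost surely.}

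\medskip
\textbf{Proof.} Let $p_i,r_i$ be the two conditional densities and $\alpha_i=\int\sqrt{p_ir_i}\,d\lambda>0$. By the Cauchy--Schwarz inequality, $e_i^2\le4(1-\alpha_i^2)\le-8\log\alpha_i$. Claim 1c, applied to the densities $\sqrt{p_ir_i}/\alpha_i$, gives $-\sum_{i\le n}\log\alpha_i\preceq\rho_n(r)/2$. Hence $\frac18\sum_{i\le n}e_i^2\preceq\frac12\rho_n(r)$. \done

The error in the conditional mean of any function bounded by 1 is at most $e_i$. So the corollary also covers regression and conditional probabilities of events.

\section{Examples}

In this section $\lambda$ is Lebesgue measure on $[0,1]$.

\subsection{A realization with many gaps}

Let $b(n)=\#\{i\le n:d_i>1\}$ count the breaks in the record. If $b(n)=o(n)$, then (\ref{KN}) holds. So $r$ is consistent in mean for every source, however long the breaks are. If $b(n)\ne o(n)$ and the lengths of the breaks tend to infinity, the gaps are not tight, and no estimator is consistent for all ergodic sources. Thus $o(n)$ is exactly the admissible number of breaks of unrestricted length.

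For almost sure consistency, even a very slow growth of $b(n)$ can be too fast. Take unbroken pieces of lengths $t_j\ge t_1+\cdots+t_{j-1}$, growing as fast as we like, with a gap of at least $2t_{2j}$ after the $j$th piece. Let $\varphi=3$ on an interval of $2t_{2J}$ integers and $\varphi=0$ elsewhere. For each $j\in(J,2J]$, at least $t_{2J}$ shifts place the $j$th piece inside this interval. For these shifts the average up to the end of the piece is at least $3/2$. Different $j$ give disjoint sets of shifts. So (W) would require $C\ge J/6$ for every $J$, and Theorem 5 applies.

\subsection{Sparse schedules}

Property (W) holds for $\lfloor n^c\rfloor$ with $1<c<1.001$ \cite{UZ}; wider ranges are given in \cite{Mi,KS}. Inequality (\ref{max}), and hence (W), fails for the squares \cite{BM} and for the primes \cite{LV}. The gaps of these three schedules are not tight; for the primes this follows from Brun's sieve. The table shows when a consistent estimator exists. Every ``yes'' is achieved by $r$.

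\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 &\multicolumn{2}{c|}{B-processes}&\multicolumn{2}{c|}{All ergodic sources}\\
Schedule&in mean&a.s.&in mean&a.s.\\ \hline
$s_n=O(n)$&yes&yes&yes&yes\\
locally dense&yes&iff (W)&yes&iff (W)\\
$\lfloor n^c\rfloor$, $1<c<1.001$&yes&yes&no&no\\
squares, primes&yes&no&no&no\\ \hline
\end{tabular}
\end{center}

\emph{Comment 2.} Along the squares, Bourgain \cite{Bo} proved $\|\sup_nA_nf\|_2\le C\|f\|_2$ for $f\ge0$. The function in (\ref{Bpath}) has $Ef^2=E\sum_yg_0(y)\log^2g_0(y)\to0$ as $M\to\infty$, by bounded convergence. So $R_A$ is a.s.\ consistent along the squares for every finite-alphabet B-process. By Theorem 5, no density estimator has this property for real-valued ones. Hence (W) cannot be dropped from Theorem 4ii.

\emph{Comment 3.} The passage to equivalent schedules in Theorem 6v is needed. Let $S$ consist of the nonnegative integers whose ternary digits are all 0 or 1. Any $2^a$ consecutive gaps include one of length at least $3^a/2$, so $S$ is not locally dense. For $m=2^a$, all blocks are translates of $S_m$, and no gap inside a block is shortened. For a stationary finite-alphabet process put $H_n=H(Y_{S_n})$. Then $H_m/m$ decreases to a limit $\eta$ along the powers of 2. Claim 3, with $\nu$ the law of $Y$, gives
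$$-E\log R_A(Y_{S_n})\le\lceil n/m\rceil H_m+O(\log n).$$
If $N$ is the power of 2 with $n\le N<2n$, subadditivity of entropy gives $H_n\ge N\eta-((N-n)/m+1)H_m$. So $\limsup E\rho_n(R_A)/n\le2(H_m/m-\eta)$ for every such $m$. By Theorem 4, $r$ is consistent in mean along this schedule for every source. We leave open the problem of describing all individual schedules with this property.

\end{document}
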